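# A SQUARE-ROOT LAW FOR THE LOCAL MINIMA OF COHERENT EXTENSIONS IN ASSORTMENT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Lovász extension makes assortment optimization accessible to gradient methods, but with $N$ feasible assortments it can have $N^{1-o(1)}$ strict local minima. We determine how far this number can be reduced by *coherent* extensions, which interpolate the objective on a regular triangulation and include the Lovász extension. One coherent extension has at most $N^{1/2+o(1)}$ strict local minima for all objectives at once. Conversely, as the capacity tends to infinity, every coherent extension has $N^{1/2-o(1)}$ non-global strict local minima under some mixed logit model, possibly with exponentially many customer types. For $n$ items and no capacity limit, the optimal count is therefore $2^{n/2+o(n)}$. The optimal extension evaluates at most $n+1$ assortments per point, though we do not know how to find them in polynomial time. For the unconstrained problem, we also give an explicit sorting-based extension with $O(1.913^n)$ strict local minima.

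## 1 INTRODUCTION

In assortment optimization, a seller chooses which items to display so as to maximize expected revenue under a choice model. Choice models vary across applications, so there is sustained interest in methods that only need to evaluate the revenue of a given assortment (Jagabathula, 2014; Berbeglia & Joret, 2020).

*Deep Assortment Optimization* (Anonymous), or DAO, is such a method. It minimizes the Lovász extension of the negative revenue by training a generator, rounds the output without loss, and enforces capacity through a penalty. Its convergence result concerns stationarity, and its revenue guarantee assumes a small optimization error. Local minima separate these two statements: a generator concentrated at a strict local minimum cannot be improved by any uniformly small change of its outputs.

Such minima can be abundant. With only two logit customer types, the Lovász extension can have $\Theta(2^n/\sqrt n)$ of them. Yet continuity, lossless rounding and evaluation at $n+1$ sets are available from any triangulation of the cube. Convexity, the usual reason to prefer the Lovász extension, is already lost because the objective is not submodular. This raises a design question: *if the extension is fixed before the choice model is known, how few local minima can it guarantee?*

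We answer this question for coherent extensions, which represent a fractional point by the cheapest random assortment with those marginals under a fixed auxiliary cost. Let $K$ be the capacity and $N$ the number of feasible assortments. We make three contributions.

First, we construct a coherent extension with at most $N^{1/2+o(1)}$ strict local minima for every set function, including one chosen after seeing the extension (Theorem 5.1). Its auxiliary cost is essentially the square of a random subset sum, and it needs no penalty.

Second, we prove that the exponent $1/2$ is optimal among coherent extensions as $K\to\infty$. This holds even for mixed logit models with two prices, if the number of customer types is unrestricted (Theorem 5.2).

Third, we show that an exponential saving is compatible with fast evaluation. In the unconstrained problem, a small change to the threshold formula leaves $O(7^{n/3})$ strict local minima and retains a two-evaluation gradient estimator (Theorem 6.1).

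These results count local minima. They do not bound the running time of an optimizer or the revenue lost at a local minimum.

### 1.1 Literature Review

**Assortment optimization under general choice:** Berbeglia & Joret (2020) analyze revenue-ordered assortments, and Udwani (2023) obtains guarantees from a weakened form of submodularity. Jagabathula (2014) studies local search by additions, deletions and exchanges, and proves its optimality for multinomial logit. Proposition 4.2 uses the same moves.

**Extensions of set functions:** The classical theory is due to Lovász (1983); see Bach (2013). Karalias et al. (2022) treat extensions defined by distributions over sets as a design space for neural optimization. Koehler & Shin (2025) contrast the landscapes of the Lovász and multilinear extensions. Optimality among all subsets and supersets, which governs the Lovász landscape, appears in El Halabi et al. (2023). We use the standard theory of regular triangulations (De Loera et al., 2010).

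**Polytope graphs and extremal combinatorics:** The closest antecedent of our upper bound is Kaibel & Remshagen (2003). They show that the graph density of a random 0/1-polytope drops from one to zero at about $2^{n/2}$ vertices. Like them, we certify an edge by showing that the subcube between its endpoints contains no competing point. Their result concerns typical pairs in one random sample. We must cover all assortments by highly dependent families and find an edge in *every* large subfamily. To do so we borrow the passage to a spread subfamily (Alweiss et al., 2021) and the counting argument of Kővári et al. (1954). Section 6 uses the rank method for the Sperner capacity of directed cycles (Calderbank et al., 1993; Blokhuis, 1993; Alon, 1998).

To our knowledge, no fixed triangulation of the cube was previously known to give at most $(2-c)^n$ strict local minima for all objectives, for any $c>0$.

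## 2 PRELIMINARIES

### 2.1 Assortment Optimization

Let $V=\{1,\dots,n\}$ and $1\le K\le n$, where $K=n$ is the unconstrained problem. Write
$$\mathcal F=\{S\subseteq V:|S|\le K\},\qquad N=|\mathcal F|,\qquad \mathcal P=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal F\}.$$
For a vector $v$, put $v(S)=\sum_{j\in S}v_j$. In linear-algebraic statements we identify $S$ with $\mathbf 1_S$. Logarithms have base two.

Item $j$ has price $r_j$. A *mixed multinomial logit* (MMNL) model has finitely many customer types, with probabilities $\alpha_m$ and positive attraction values $v_0^m,\dots,v_n^m$. Its revenue is
$$r(S)=\sum_m\alpha_m\frac{\sum_{j\in S}r_jv_j^m}{v_0^m+v^m(S)}.$$
A model with one type is a *multinomial logit* (MNL) model. The objective to be minimized is $f=-r$.

### 2.2 Coherent Extensions

Fix a cost $h:\mathcal F\to\mathbb R$. For $x\in\mathcal P$, consider the linear program over distributions $p$ on $\mathcal F$:
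$$\min_p\ \mathbb E_{S\sim p}[h(S)]\quad\text{subject to}\quad \mathbb E_{S\sim p}[\mathbf 1_S]=x.\tag{1}$$

**Definition 2.1 (Coherent extension).** The cost $h$ is *generic* if (1) has a unique solution $p_x$ for every $x$. It then extends each $f:\mathcal F\to\mathbb R$ by
$$\phi^h_f(x)=\mathbb E_{S\sim p_x}[f(S)].$$

We use two standard facts (De Loera et al., 2010). Every cost outside a finite union of hyperplanes is generic. For a generic cost, the supports of the distributions $p_x$ are the simplices of a triangulation of $\mathcal P$, called *regular* or *coherent*.

Thus $\phi_f^h$ is continuous, is affine on each simplex, and agrees with $f$ at the vertices. The support of $p_x$ has at most $n+1$ sets, and its best set has value at most $\phi_f^h(x)$.

The Lovász extension is the case $K=n$, $h(S)=-|S|^2$. Indeed, replacing two incomparable sets by their union and intersection lowers this cost, so $p_x$ is the unique chain distribution with mean $x$.

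Two assortments are *adjacent* if they span an edge of the triangulation. For a coherent extension, this means that $p_x$ is uniform on the two sets when $x$ is their midpoint. A family is *independent* if it contains no adjacent pair.

**Lemma 2.2 (Local minima).** *Let $\phi$ interpolate $f$ affinely on a triangulation of $\mathcal P$ with vertex set $\mathcal F$. Its strict local minima are exactly the vertices $S$ with $f(S)<f(T)$ for every adjacent $T$. In particular, they form an independent family. If $f$ is injective, every local minimum is strict.*

## 3 LOCAL MINIMA OF THE LOVÁSZ EXTENSION

For the Lovász extension, two sets are adjacent when one contains the other. By Sperner's theorem, the largest possible number of strict local minima is $\binom n{\lfloor n/2\rfloor}$.

DAO handles capacity by extending $f(S)+\lambda(|S|-K)_+$ to the whole cube, where $\lambda$ is at least the largest absolute marginal value $G$ of $f$. Simple choice models already give $N^{1-o(1)}$ strict local minima.

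**Proposition 3.1.** *Let $n\ge3$, and consider the penalized Lovász extension with $\lambda\ge G$.*

1. *If $K>n/2$, some two-type MMNL model gives at least $\binom{n-1}{\lfloor(n-1)/2\rfloor}$ strict local minima.*
2. *If $K\le n/2$, some MNL model gives at least $\binom nK$ strict local minima.*

*In each case only one of them is global.*

## 4 OUR CONSTRUCTION

We replace the concave cost $-|S|^2$ by a convex function of a random weight.

**Construction 1 (Subset-sum extension).** The input is $n$, $K$ and an integer $u\ge4$.

1. Set $M=\lceil N^{1/2+2/u}\rceil$.
2. Draw $a_1,\dots,a_n$ independently and uniformly from $\{KM+1,\dots,KM+M\}$.
3. Take any generic cost $h(S)=a(S)^2+e(S)$ with $|e(S)|\le1/4$ for all $S$.

A *level* consists of all feasible sets with a given weight $a(S)$. The offset $KM$ ensures that sets on one level have equal size. There are at most $K(K+1)M+1$ levels.

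We say that $Z$ lies *between* $S$ and $T$ if $S\cap T\subseteq Z\subseteq S\cup T$.

**Lemma 4.1 (Edge criterion).** *Let $S\ne T$ be feasible. Suppose that no other feasible set between them has weight in the closed interval with endpoints $a(S)$ and $a(T)$. Then $S$ and $T$ are adjacent.*

This already removes the traps in the second part of Proposition 3.1.

**Proposition 4.2.** *For every outcome of Construction 1 and every MNL model, all strict local minima are global.*

Evaluating the extension takes at most $n+1$ revenue evaluations. Finding the sets to evaluate requires solving (1), which does not involve the choice model but has $N$ variables. We do not claim a polynomial-time algorithm for this step.

## 5 PERFORMANCE GUARANTEES

### 5.1 Upper Bound

**Theorem 5.1.** *Fix $u\ge4$ and let $N\to\infty$, with $1\le K\le n$ arbitrary. With probability $1-o(1)$, Construction 1 has the following property: for every $f:\mathcal F\to\mathbb R$, the extension $\phi^h_f$ has at most $N^{1/2+3/u}$ strict local minima.*

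The proof shows that an independent family meets each level in a number of sets bounded in terms of $u$ alone. By Lemma 4.1, each non-adjacent pair on a level has a third set of that level between them, which we call a witness.

Random weights cannot support many linearly independent witnesses. In a large independent family, this forces many witnesses to have the additive form $\xi(S)+\zeta(T)$. An additive array of 0/1 vectors splits the items into two groups, and one group has too few available subsets to produce the required equal sums.

### 5.2 Lower Bound

Splitting the items into two groups also gives the matching obstruction.

**Theorem 5.2.** *Let $n\ge5$ and $K\ge3$. Set*
$$m=\lfloor(n-1)/2\rfloor,\qquad k=\min\{\lfloor(K-1)/2\rfloor,\lfloor m/2\rfloor\},$$
*and fix the prices $r_1=\dots=r_{n-1}=1$ and $r_n=2$. For every coherent extension, some MMNL model with at most $2^{n-1}$ types gives at least $\binom mk$ strict local minima, only one of which is global.*

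*The same holds for a coherent extension on the whole cube applied to $f(S)+\lambda(|S|-K)_+$, for any $\lambda\ge0$.*

**Corollary 5.3 (Square-root law).** *As $K\to\infty$, uniformly in $n\ge K$,*
$$\min_{h\ \mathrm{generic}}\ \max_f\ \#\{\text{strict local minima of }\phi_f^h\}=N^{1/2+o(1)}.$$
*The maximum may be taken over all set functions or over negative MMNL revenues. For $K=n$, the value is $2^{n/2+o(n)}$.*

Whether a non-regular triangulation can do better remains open.

## 6 EXTENSION: AN EXPLICIT SORTING FORMULA

Let $K=n$. The Lovász extension has the form $\int_0^1f(S_t(x))\,dt$, where $S_t(x)$ is a threshold set. We change the order in which $S_t$ visits its states.

Partition the items into triples, with at most two left over, and label each triple by $\mathbb Z/3\mathbb Z$. In a triple with $x_i\ge x_j\ge x_k$, thresholding visits
$$\{i,j,k\},\qquad\{i,j\},\qquad\{i\},\qquad\varnothing$$
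for durations $x_k$, $x_j-x_k$, $x_i-x_j$ and $1-x_i$.

If $j=i+1$ modulo three, keep this order. Otherwise, visit the two middle states in the opposite order, each with its own duration. Threshold the leftover items as usual. Let $\widetilde S_t(x)$ be the union of the states at time $t$, and define
$$\widetilde\phi_f(x)=\int_0^1f(\widetilde S_t(x))\,dt.$$

**Theorem 6.1.** *The function $\widetilde\phi_f$ interpolates $f$ on a fixed triangulation of the cube. It can be computed by sorting $n$ numbers and evaluating $f$ at most $n+1$ times. At almost every point, its gradient has an unbiased estimator using two evaluations. For every $f$, it has at most*
$$4\cdot7^{\lfloor n/3\rfloor}=O(1.913^n)$$
*strict local minima.*

We do not claim that this triangulation is regular.

## 7 REPRODUCIBILITY STATEMENT

All results are proved in Appendix A. None depends on numerical experiments.

## REFERENCES

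N. Alon. On the capacity of digraphs. *European Journal of Combinatorics*, 19, 1998.

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

Anonymous. Deep assortment optimization. Manuscript under double-blind review.

F. Bach. Learning with submodular functions: A convex optimization perspective. *Foundations and Trends in Machine Learning*, 6, 2013.

G. Berbeglia and G. Joret. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica*, 82, 2020.

A. Blokhuis. On the Sperner capacity of the cyclic triangle. *Journal of Algebraic Combinatorics*, 2, 1993.

A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li, and L. A. Shepp. The Sperner capacity of linear and nonlinear codes for the cyclic triangle. *Journal of Algebraic Combinatorics*, 2, 1993.

J. A. De Loera, J. Rambau, and F. Santos. *Triangulations: Structures for Algorithms and Applications*. Springer, 2010.

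M. El Halabi, G. Orfanides, and T. Hoheisel. Difference of submodular minimization via DC programming. In *ICML*, 2023.

S. Jagabathula. Assortment optimization under general choice. SSRN 2512831, 2014.

V. Kaibel and A. Remshagen. On the graph-density of random 0/1-polytopes. In *RANDOM*, 2003.

N. Karalias, J. Robinson, A. Loukas, and S. Jegelka. Neural set function extensions: Learning with discrete functions in high dimensions. In *NeurIPS*, 2022.

F. Koehler and J. Shin. Overlap analysis of the shortest path problem: Local search, landscapes, and Franz–Parisi potential. arXiv:2511.18666, 2025.

T. Kővári, V. T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3, 1954.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

R. Udwani. Submodular order functions and assortment optimization. In *ICML*, 2023.

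## A PROOFS

### A.1 Proofs for Section 2

**Proof of Lemma 2.2.** A point other than a vertex lies in the relative interior of a simplex of positive dimension. If it is a local minimum, the affine function $\phi$ is constant on that simplex. The minimum is then not strict, and $f$ is not injective.

The simplices containing a vertex $S$ cover a neighborhood of it. On each of them, $\phi(x)-f(S)$ is the barycentric combination of the differences $f(T)-f(S)$. Hence $S$ is a strict local minimum exactly when these differences are positive for all adjacent $T$. If $f$ is injective, none of them vanishes, so a local minimum is strict. □

### A.2 Proofs for Section 3

We first record an identity. Give item $n$ price 2 and all other items price 1. Call a customer type *positive* if $(v_n,v_0)=(3/4,1/4)$ and *negative* if $(v_n,v_0)=(1/4,3/4)$. For $X\subseteq V\setminus\{n\}$, its revenue satisfies
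$$r(X\cup\{n\})=1\pm\frac1{2(1+v(X))},\qquad r(X)<1,\tag{2}$$
where the sign is that of the type.

**Proof of Proposition 3.1.** For the first part, let $m=\lfloor(n-1)/2\rfloor$. Mix equally a positive type with $v_j=1/(2m)$ and a negative type with $v_j=2/m$, for $j<n$. With $y=|X|/m$, identity (2) gives
$$r(X\cup\{n\})=1+\frac{3y}{8(1+5y/2+y^2)}.$$
This is uniquely maximized at $y=1$. The sets $X\cup\{n\}$ with $|X|=m$ are feasible, pairwise incomparable, and strictly better than all other sets. They are therefore strict local minima. Their revenues are distinct linear functions of the prices, so a small generic price perturbation preserves these minima and leaves only one global.

For the second part, take unit prices, $v_0=1$, and attraction values with distinct subset sums. Removing items strictly lowers revenue. Adding an item to a nonempty set gains strictly less than that item's singleton revenue, which is at most $G$. So every $K$-set has a strictly smaller penalized objective than its proper subsets and supersets. The $K$-sets also have distinct revenues. □

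### A.3 Proofs for Section 4

**Proof of Lemma 4.1.** Let $p$ have mean $(\mathbf 1_S+\mathbf 1_T)/2$. It is supported between $S$ and $T$. Since $\mathbb E_p\,a(Z)$ is fixed, its cost differs by a constant from
$$\mathbb E_p\big[(a(Z)-a(S))(a(Z)-a(T))+e(Z)\big].$$
The product vanishes at $S$ and $T$. By hypothesis, it is a positive integer at every other feasible set between them.

A coordinate in $S\triangle T$ shows that $p(S),p(T)\le1/2$. Thus $p$ arises from the uniform distribution on $\{S,T\}$ by moving some mass $q$ to other sets. This raises the cost by at least $q-q/2$. The uniform distribution is therefore the unique optimum. □

**Proof of Proposition 4.2.** Sets that differ by one addition or deletion have no other set between them. For an exchange, the only candidates are the intersection and the union, whose weights lie outside the relevant interval. By Lemma 4.1, all such feasible moves are edges.

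Fix $S$ and put $w_j=v_j(r_j-r(S))$. Then $r(T)>r(S)$ exactly when $w(T)>v_0r(S)=w(S)$. Suppose no feasible move increases $w$. Then the weights $w_j$ in $S$ are nonnegative and at least as large as those outside $S$. If $|S|<K$, the outside weights are also nonpositive. Hence $S$ maximizes $w$ on $\mathcal F$, and so it maximizes revenue. Apply Lemma 2.2. □

### A.4 Proofs for Section 5

Write $\ell=\log N$, let $H$ be binary entropy, and put $\rho=\min\{K/n,1/2\}$. We use the standard estimates
$$N\ge2^K,\qquad N\ge(n/K)^K,\qquad\sum_{j\le k}\binom nj\le(\mathrm e n/k)^k\quad\text{for real }0<k\le n.\tag{3}$$
We also use $H(\rho)\ge4\rho(1-\rho)$, $N\le2^{nH(\rho)}$, and
$$\binom mk\ge\frac{2^{mH(k/m)}}{\sqrt{8k}}\quad\text{for integers }0<k<m.\tag{4}$$
It follows that $nH(\rho)=\ell+O(\log\ell)$. For $K>n/2$, this is immediate from $2^{n-1}\le N\le2^n$.

#### A.4.1 Properties of the Random Weights

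Fix the constants
$$t=6u^2,\qquad R=3tu,\qquad s=u2^u.$$
Call a pair $(S,T)$ *close* if $0<|S\triangle T|\le(1/2+1/u)\ell$. At most $N^{1/2+1/u}$ sets lie between a close pair.

**Lemma A.1.** *With probability $1-o(1)$, all of the following hold.*

**(W1)** *Distinct sets $S,T$ on one level satisfy $|S\setminus T|>K/40$.*

**(W2)** *Take any feasible $S_1,\dots,S_t,T_1,\dots,T_t$ and any level. The sets on that level that lie between some close pair $(S_i,T_j)$ span a linear space of dimension at most $R$.*

**(W3)** *No level contains an array $(Z_{ij})_{0\le i,j\le s}$ of the form $\mathbf 1_{Z_{ij}}=\xi_i+\zeta_j$, with $\xi_i,\zeta_j\in\mathbb R^n$, in which both $(Z_{i0})_i$ and $(Z_{0j})_j$ are affinely independent.*

*Proof.* Any $d+1$ affinely independent sets have equal weights with probability at most $M^{-d}$. To see this, choose a nonsingular $d\times d$ minor of the equations and condition on the other weights. At most one assignment of the remaining $d$ weights solves the system. We apply this bound three times.

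*(W1).* Sets on one level have equal size. A violation therefore gives two distinct sets, $S\setminus T$ and $T\setminus S$, with equal weight and size at most $K/40$. By (3) and $40\mathrm e<2^7$, the number of such candidate pairs is at most
$$(40\mathrm e n/K)^{K/20}\le N^{0.4}.$$
The failure probability is at most $N^{0.4}/M=o(1)$.

*(W2).* A violation gives $R+1$ affinely independent sets of equal weight. Choose the $2t$ endpoints first, and then these sets. The failure probability is at most
$$N^{2t}\big(t^2N^{1/2+1/u}\big)^{R+1}M^{-R}\le t^{2R+2}N^{2t+1-R/u}=t^{2R+2}N^{1-t}=o(1).$$

*(W3).* In each coordinate, either $\xi_i$ is constant in $i$ or $\zeta_j$ is constant in $j$. Otherwise their sum would take at least three values. So there is a partition $V=I\cup J$ such that
$$Z_{ij}=X_i\cup Y_j,\qquad X_i\subseteq I,\quad Y_j\subseteq J.$$
The $X_i$ are affinely independent and have equal weight, hence a common size $k$. The same holds for the $Y_j$, with a common size $k'$, and $k+k'\le K$.

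Suppose first that $n\le2^uK$. Since $\binom{|I|}k\binom{|J|}{k'}\le N$, one factor is at most $\sqrt N$. Choose that side, its set size, and its $s+1$ sets. Using $2^n\le N^{2^u}$, the failure probability is at most
$$2^n(K+1)N^{(s+1)/2}M^{-s}\le(K+1)N^{2^u+1/2-2s/u}=o(1).$$

Suppose instead that $n>2^uK$. Then (3) gives $2^K\le N^{1/u}$. One of $k,k'$ is at most $K/2$, and the number of subsets of $V$ of size at most $K/2$ is at most
$$(2\mathrm e n/K)^{K/2}\le N^{1/2+5/(4u)}.$$
The failure probability is at most
$$N^{(1/2+5/(4u))(s+1)}M^{-s}\le N^{1-3s/(4u)}=o(1).\qquad\square$$

#### A.4.2 Proof of Theorem 5.1

**Lemma A.2.** *There is a constant $L(u)$ such that, if $N$ is sufficiently large and (W1)–(W3) hold, every independent family within one level has at most $L(u)$ members.*

*Proof.* The weights are now fixed, and all probabilities refer to sampling sets. Let $0<\theta\le1/(6u)$ be a constant depending only on $u$, to be chosen in Step 4. Suppose that an independent family $\mathcal A$ within one level has more than $\theta^{-40}$ members.

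*Step 1: pass to a spread subfamily.* Start with $C=\varnothing$ and $\mathcal B=\mathcal A$. Suppose some set $D$, disjoint from $C$ and of size greater than $K/40$, is contained in more than a $\theta$ fraction of $\mathcal B$. Then add $D$ to $C$, keep only the members containing $D$, and repeat.

All surviving members contain $C$ and have size at most $K$, so there are at most 40 rounds. At termination, $|\mathcal B|\ge2$.

Fix $T\in\mathcal B$ and a set $Z\ne T$ on the same level. The set $Z\setminus T$ is disjoint from $C$, and by (W1) it has more than $K/40$ elements. For uniform $S\in\mathcal B$, it follows that
$$\Pr_S(Z\setminus T\subseteq S)\le\theta.\tag{5}$$
Taking $Z\in\mathcal B$ shows in particular that $1/|\mathcal B|\le\theta$.

For each close ordered pair in $\mathcal B$, use Lemma 4.1 to fix a witness $z(S,T)$. This is a set on the same level that lies between $S$ and $T$ and differs from both. A witness $Z$ satisfies $Z\setminus T\subseteq S$. Hence, for fixed $T$ and $Z$,
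$$\Pr_S\big((S,T)\text{ is close and }z(S,T)=Z\big)\le\theta.\tag{6}$$
The same bound holds with $S$ fixed and $T$ random. For pairs that are not close, let $z(S,T)$ be the zero vector.

*Step 2: close pairs are common.* Let $S,T$ be independent and uniform in $\mathcal B$, and put $p_j=\Pr(j\in S)$. Since $\sum_jp_j\le K$, concavity gives
$$\mathbb E|S\triangle T|=\sum_j2p_j(1-p_j)\le2n\rho(1-\rho)\le\tfrac12nH(\rho)=\tfrac12\ell+O(\log\ell).$$
By Markov's inequality and $\Pr(S=T)\le\theta$,
$$\Pr\big((S,T)\text{ is close}\big)\ge\frac2{u+2}-o(1)-\theta\ge\frac1u\tag{7}$$
for large $N$. Here we used $2/(u+2)\ge4/(3u)$.

*Step 3: many witnesses are additive.* Sample $S_1,\dots,S_t,T_1,\dots,T_t$ independently and uniformly from $\mathcal B$. Call an index pair $(i,j)$ *essential* if $(S_i,T_j)$ is close and its witness is outside the linear span of the witnesses at all other index pairs.

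Essential witnesses are linearly independent, so by (W2) there are at most $R$ of them. By symmetry, $(t,t)$ is essential with probability at most $R/t^2=1/(2u)$. Together with (7), this shows that with probability at least $1/(2u)$, the pair $(S_t,T_t)$ is close and
$$z(S_t,T_t)=\sum_{(i,j)\ne(t,t)}c_{ij}\,z(S_i,T_j)\tag{8}$$
for some real coefficients.

Choose this representation so that it uses linearly independent witnesses. Its nonzero coefficients then solve a nonsingular system of order at most $R$, whose matrix and right side have entries in $\{0,1\}$. The array $(c_{ij})$ therefore belongs to a finite set depending only on $u$.

Consequently there is one array for which closeness and (8) hold with probability at least $\beta$, where $\beta>0$ depends only on $u$ and not on $\theta$. By averaging, fix all $S_i,T_i$ with $i<t$ so that the conditional probability is still at least $\beta$.

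Each term on the right of (8) now depends on at most one of $S_t,T_t$. Thus there are maps $\xi,\zeta:\mathcal B\to\mathbb R^n$ for which
$$\mathcal E=\{(S,T)\text{ close}:z(S,T)=\xi(S)+\zeta(T)\}$$
contains at least a $\beta$ fraction of $\mathcal B^2$.

*Step 4: obtain a forbidden array.* Draw fresh independent uniform sets $S_0,\dots,S_s,T_0,\dots,T_s$ from $\mathcal B$. Two applications of Jensen's inequality give
$$\Pr\big((S_i,T_j)\in\mathcal E\text{ for all }i,j\big)\ge\beta^{(s+1)^2}.$$

An affine space of dimension at most $s$ contains at most $2^s$ binary vectors, since it projects injectively onto at most $s$ coordinates. Condition on $T_0,S_0,\dots,S_{i-1}$. By (6), the probability that $(S_i,T_0)$ is close and has its witness in the affine hull of $z(S_0,T_0),\dots,z(S_{i-1},T_0)$ is at most $2^s\theta$. The same argument applies to the sequence $z(S_0,T_j)$.

Choose $\theta$ so that
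$$2s\,2^s\theta<\beta^{(s+1)^2}.$$
Then some outcome has all pairs in $\mathcal E$ and both witness sequences affinely independent. The array $Z_{ij}=z(S_i,T_j)$ contradicts (W3). We may take $L(u)=\theta^{-40}$. □

By Lemmas A.1 and A.2, with probability $1-o(1)$ every independent family has size at most
$$L(u)\big(K(K+1)M+1\big).$$
Since $K\le\log N$, this is at most $N^{1/2+3/u}$ for large $N$. The event does not depend on $f$, so Lemma 2.2 proves Theorem 5.1. □

#### A.4.3 Proof of Theorem 5.2

Choose disjoint sets $I,J\subseteq V\setminus\{n\}$, each of size $m$. Among all bijections $\pi$ from the $k$-subsets of $I$ to the $k$-subsets of $J$, take one that *maximizes*
$$\sum_X h\big(X\cup\pi(X)\cup\{n\}\big).$$
Let $\mathcal A$ consist of the $\binom mk$ sets in this sum. They are feasible because $2k+1\le K$.

Take two members of $\mathcal A$ and exchange their parts in $J$. This gives a different pair of feasible sets with the same midpoint. By the choice of $\pi$, the new pair has no greater total cost. The uniform distribution on the original pair therefore cannot be the unique solution of (1). Hence $\mathcal A$ is independent.

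It remains to make these sets the most profitable ones. The functions
$$X\longmapsto\frac1{1+v(X)},\qquad v\in(0,\infty)^{n-1},$$
span all functions on the subsets of $V\setminus\{n\}$. Indeed, their span is closed, and letting each $v_j$ tend to zero or infinity gives every function $\mathbf 1[X\subseteq Y]$. These form a basis by triangularity.

Fix $S^*\in\mathcal A$. Define $g(X)=2$ if $X\cup\{n\}=S^*$, define $g(X)=1$ if $X\cup\{n\}$ is another member of $\mathcal A$, and let $g(X)=0$ otherwise. Using at most $2^{n-1}$ terms, write
$$g(X)=\sum_i\frac{c_i}{1+v^i(X)},\qquad c_i\ne0.$$
Put $C=\sum_i|c_i|$. For each $i$, take a customer type with probability $|c_i|/C$, attraction vector $v^i$, and the sign of $c_i$. By (2),
$$r(X\cup\{n\})=1+\frac{g(X)}{2C},\qquad r(X)<1.$$
Members of $\mathcal A$ have revenue greater than one, and all other sets have revenue at most one. By independence and Lemma 2.2, every member is a strict local minimum of the extension of $-r$. Only $S^*$ is global.

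The argument also applies when $h$ is defined on all subsets of $V$. A nonnegative penalty leaves the values on $\mathcal A$ unchanged and can only worsen the other sets. □

#### A.4.4 Proof of Corollary 5.3

The upper bound follows from Theorem 5.1, since $u$ is arbitrary.

For the lower bound, note that $m=n/2-O(1)$ and $k=n\rho/2-O(1)$. The function $(m,k)\mapsto mH(k/m)$ has partial derivatives $\log\frac m{m-k}$ and $\log\frac{m-k}k$. For large $K$, both are $O(\log(2n/K))$ in absolute value on the segment joining $(m,k)$ to $(n/2,n\rho/2)$. Hence (4) gives
$$\log\binom mk\ge\tfrac12nH(\rho)-O\big(\log(2n/K)+\log K\big).$$
By (3), the error is $O(\ell/K+\log\ell)=o(\ell)$. Since $nH(\rho)\ge\ell$, Theorem 5.2 gives $N^{1/2-o(1)}$ strict local minima. □

### A.5 Proofs for Section 6

**Proof of Theorem 6.1.** Orient the edges of the Lovász triangulation of one triple as follows. The full set precedes every other set, and the empty set follows every other set. The six remaining edges form the directed cycle
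$$\{1,2\}\to\{1\}\to\{1,3\}\to\{3\}\to\{2,3\}\to\{2\}\to\{1,2\}.\tag{9}$$
Each tetrahedron contains exactly one edge of (9). The orientation therefore orders its vertices totally, in the order prescribed in Section 6, and these orders agree on common faces. For a leftover item, put the singleton before the empty set.

A product of ordered simplices has a staircase triangulation, whose simplices are the chains in the product order (De Loera et al., 2010). Its barycentric distribution is obtained by running through every factor in order with a common time $t$. This is the distribution of $\widetilde S_t(x)$. Because the orders agree on common faces, the staircase triangulations fit together into a triangulation of the cube. Two distinct sets are adjacent whenever, in every block, their states are equal or the first points to the second.

Each triple has three transition times, and each leftover item has one. Sort them as $b_1\le\dots\le b_n$, and let $S_0,\dots,S_n$ be the successive sets. Then
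$$\widetilde\phi_f(x)=f(S_n)+\sum_{i=1}^n b_i(x)\big(f(S_{i-1})-f(S_i)\big).$$
Outside finitely many hyperplanes, the sets are locally constant and each $b_i$ is locally linear in at most three coordinates. For uniform $i$, the vector
$$n\big(f(S_{i-1})-f(S_i)\big)\nabla b_i(x)$$
is then an unbiased gradient estimator using two evaluations.

To count minima, index an $8\times8$ matrix $W$ by the subsets of a triple. Put $1$ on the diagonal, $-1$ at each arc of (9), and $0$ elsewhere. The cycle block has rank five, so $W$ has rank seven.

Take the tensor product of one copy of $W$ for each triple and a $2\times2$ identity for each leftover item. It has unit diagonal and rank at most $4\cdot7^{\lfloor n/3\rfloor}$. Every nonzero off-diagonal entry corresponds to an adjacent pair. Its principal submatrix on an independent family is therefore the identity, so the size of that family is at most the rank. Lemma 2.2 completes the proof. □
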